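# A multiplier-free proof of a corrected strong duality theorem for multiobjective fractional variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad's strong duality theorem for symmetric multiobjective fractional variational problems is shown to be false as stated, and a corrected version is proved by an elementary variation, without Fritz John conditions. For $C^3$ integrands and $C^2$ curves, and with the original hypotheses read pointwise in time, a primal solution is efficient for the dual if the Euler constraint is strict at both endpoints. It is properly efficient if the ratios of the denominators are also bounded. Examples show that neither added condition, nor the pointwise reading of the second-order hypothesis, can be dropped.

*Keywords:* Symmetric duality; Fractional variational programming; Pseudoinvexity; Proper efficiency; Feasible directions

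## 1. Introduction

Two programs are symmetric duals when the same rule produces each from the other. Such pairs go back to Dorn [6] and Dantzig et al. [5]. Mond and Hanson [11] carried them over to variational problems, and Smart and Mond [13] replaced convexity by invexity. The multiobjective fractional case was treated by Weir [14] for static programs, and by Chen [3] and Kim et al. [9] for variational ones.

Ahmad [1] considered a variational pair under pseudoinvexity. His main result, the strong duality theorem [1, Theorem 2], is derived from Fritz John conditions with piecewise smooth multipliers, for which [4] is cited. Pointwise constraints can, however, require measures as multipliers [12], and constraints active at a fixed endpoint are a known source of degeneracy [2].

That theorem cannot be proved at its stated strength, because it is false. The primal solution may be infeasible for the dual (Example 1). When it is feasible, it may be improperly efficient (Example 3). We know of no earlier counterexample or correction.

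The aim of this paper is to prove the theorem in a simple way after adding an endpoint condition (A4) and a boundedness condition (A5), with the smoothness and pointwise conventions stated below. The Lagrangian, its five groups of multipliers and their differential equations are replaced by one linear algebraic system and a cut-off function. No multiplier rule or implicit function theorem is used.

Moving along a strictly feasible direction is a classical idea (cf. [10]). The way definiteness and linear independence are used in Step 1 follows [1,14]. Theorem 1 and its proof are condensed from [1], and the trade-off estimate in Step 4 is Geoffrion's [7].

## 2. Notations and preliminaries

Let $I=[a,b]$ and $D=d/dt$. Integrals are over $I$, vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)^T$. Curves $x,u:I\to R^n$ and $y,v:I\to R^m$ are *admissible* if they are $C^2$ and vanish at $a$ and $b$ together with their first derivatives. The functions $f^i\ge0$ and $g^i>0$ of $(t,x,\dot x,y,\dot y)$, $i=1,\dots,k$, are of class $C^3$.

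The text of [1] mentions piecewise smooth curves and $C^2$ data, but its constraints contain second derivatives of the curves and its hypothesis (A2) contains third derivatives of the data. Our counterexamples remain valid if corners are allowed.

Put
$$F^i(x,y)=\int f^i\,dt,\qquad G^i(x,y)=\int g^i\,dt,$$
$$h_{\lambda,q}=\sum_i\lambda^i(f^i-q^ig^i),\qquad H_{\lambda,q}(x,y)=\int h_{\lambda,q}\,dt.$$
The Euler expressions of an integrand $h$ are $E_xh=h_x-Dh_{\dot x}$ and $E_yh=h_y-Dh_{\dot y}$.

**Definition 1.** In a problem of minimizing a vector $q$, a feasible point with value $\bar q$ is *weakly efficient* if no feasible value satisfies $q<\bar q$. It is *efficient* if no feasible value satisfies $q\le\bar q$, $q\ne\bar q$. An efficient point is *properly efficient* [7] if there is $M>0$ such that, whenever a feasible value has $q^i<\bar q^i$, some $j$ satisfies
$$0<\bar q^i-q^i\le M(q^j-\bar q^j).$$
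For maximization the signs are reversed.

**Definition 2.** Let $\eta=\eta(t,x,u)\in R^n$ and $\xi=\xi(t,v,y)\in R^m$ be piecewise smooth along curves. They may also depend on first derivatives, and they vanish when $x(t)=u(t)$ and $v(t)=y(t)$, respectively. The functional $H=\int h\,dt$ is *pseudoinvex in $x$* if, for all $x,u,y$,
$$\int\eta^TE_xh(u,y)\,dt\ge0\ \Longrightarrow\ H(x,y)\ge H(u,y).$$
The functional $-H$ is *pseudoinvex in $y$* if, for all $x,y,v$,
$$\int\xi^TE_yh(x,y)\,dt\le0\ \Longrightarrow\ H(x,v)\le H(x,y).$$

This is [1, Definition 3] after an integration by parts, since $\eta$ and $\xi$ vanish at the endpoints.

## 3. Symmetric duality

The problems of [1] are the following, with all curves admissible and $\lambda>0$.

**Primal (FP′).** Minimize $q$ over $(x,y,\lambda,q)$, subject to $q^i=F^i(x,y)/G^i(x,y)$ for all $i$ and
$$E_yh_{\lambda,q}(x,y)\le0,\quad t\in I,\tag{1}$$
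$$y^TE_yh_{\lambda,q}(x,y)\ge0,\quad t\in I.\tag{2}$$

**Dual (FD′).** Maximize $p$ over $(u,v,\lambda,p)$, subject to $p^i=F^i(u,v)/G^i(u,v)$ for all $i$ and
$$E_xh_{\lambda,p}(u,v)\ge0,\qquad u^TE_xh_{\lambda,p}(u,v)\le0,\quad t\in I.\tag{3}$$

The invexity hypothesis of [1] is:

**(H)** Whenever $(x,y,\lambda,q)$ is primal feasible and $(u,v,\lambda,p)$ is dual feasible, $H_{\lambda,p}$ is pseudoinvex in $x$ with $\eta(t,x,u)+u\ge0$, and $-H_{\lambda,q}$ is pseudoinvex in $y$ with $\xi(t,v,y)+y\ge0$.

**Theorem 1 (Weak duality [1]).** *Under* (H), *every such pair satisfies*
$$\sum_i\lambda^iG^i(x,v)(q^i-p^i)\ge0.\tag{4}$$
*In particular, $q\le p$ implies $q=p$.*

**Proof.** Writing $\eta=(\eta+u)-u$ and using (3) gives $\eta^TE_xh_{\lambda,p}(u,v)\ge0$. Hence $H_{\lambda,p}(x,v)\ge H_{\lambda,p}(u,v)=0$. Likewise (1) and (2) give $H_{\lambda,q}(x,v)\le H_{\lambda,q}(x,y)=0$. Subtraction yields (4). □

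Fix a primal feasible point $(\bar x,\bar y,\bar\lambda,\bar q)$ and write $h=h_{\bar\lambda,\bar q}$. Along $(\bar x,\bar y)$ define
$$A_i=E_x(f^i-\bar q^ig^i),\quad B_i=E_y(f^i-\bar q^ig^i),\quad A=\sum_i\bar\lambda^iA_i,\quad B=\sum_i\bar\lambda^iB_i,$$
and let $\bar G^i=G^i(\bar x,\bar y)$. The linearization of $E_yh$ in $y$ is
$$J\phi=h_{yy}\phi+h_{y\dot y}\dot\phi-D(h_{\dot yy}\phi+h_{\dot y\dot y}\dot\phi).$$

**Theorem 2 (Strong duality, corrected).** *Assume* (H) *and the following.*

- (A1) *The point $(\bar x,\bar y,\bar\lambda,\bar q)$ is weakly efficient for* (FP′).
- (A2) *For each $t\in I$ and each $C^2$ function $\phi$, $\phi(t)^T(J\phi)(t)=0$ implies $\phi(t)=0$.*
- (A3) *For each $t\in I$, the vectors $B_1(t),\dots,B_k(t)$ are linearly independent.*
- (A4) *$B(a)<0$ and $B(b)<0$.*

*Then $(\bar x,\bar y,\bar q)$ is an efficient solution of* (FD′) *with $\lambda=\bar\lambda$. It is properly efficient if, in addition,*

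- (A5) *the ratios $G^i(\bar x,v)/G^j(\bar x,v)$ are bounded over the dual feasible points with $\lambda=\bar\lambda$.*

**Remark 1.** Theorem 2 of [1] asserts proper efficiency without (A4) and (A5), assuming proper efficiency in (A1). Condition (A5) is automatic if $k=1$, or if the $g^i$ are bounded above and away from zero.

The bracket in (A2) of [1] is an expansion of $J\phi$ that identifies $h_{y\dot y}$ with its transpose. Both reduce to $h_{yy}\phi$ for integrands free of derivatives. We read (A3) at each $t$, because [1] applies it with time-dependent coefficients. We also read (A2) at each $t$. This is restrictive, as Step 1 shows, but the weaker reading does not suffice (Example 2).

**Proof of Theorem 2.** We show that $A\equiv0$, by constructing a feasible variation that would otherwise lower every $q^i$.

*Step 1. A linear system.* Write $J\phi=Q\phi+R_1\dot\phi+R_2\ddot\phi$, with continuous matrix coefficients. Fix $t$ and $\phi(t)\neq0$. By (A2), $\phi^TJ\phi$ is an affine function of $(\dot\phi(t),\ddot\phi(t))$ without zeros, so it is a nonzero constant. Hence $R_1=R_2=0$ and $J\phi=Q\phi$. Moreover, the quadratic form of $Q(t)$ is definite, with the same sign throughout $I$ by continuity.

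Let $r:I\to R^m$ and $s:I\to R$ be continuous, and let $c\in R^k$ satisfy $\bar\lambda^Tc=\int s\,dt$. We claim that there are continuous $w:I\to R^m$ and $\sigma:I\to R$, and a vector $\mu\in R^k$, such that
$$Qw+\sum_i\mu^iB_i-\sigma B=r,\qquad B^Tw=s,\tag{5}$$
$$\int B_i^Tw\,dt=c^i,\qquad i=1,\dots,k.\tag{6}$$

For fixed $\mu$ and $t$, (5) is a square system in $(w(t),\sigma(t))$. It is nonsingular: $Qw=\sigma B$ and $B^Tw=0$ give $w^TQw=0$, so $w=0$, and then $\sigma=0$ by (A3). Its solution is therefore continuous in $t$ and affine in $\mu$.

Thus $\mu\mapsto(\int B_i^Tw\,dt)_i$ is an affine map into the hyperplane $\{c:\bar\lambda^Tc=\int s\,dt\}$. If $\mu$ lies in the kernel of its linear part, then (5) and (6) are solvable with zero right sides. Multiplying the first equation by $w^T$ and integrating gives $\int w^TQw\,dt=0$. So $w=0$, and $\mu$ is a multiple of $\bar\lambda$ by (A3). The map therefore has rank at least $k-1$ and covers the hyperplane. This proves the claim.

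*Step 2. The variation.* Suppose that $A\not\equiv0$, and put $s=1+\mathbf 1^T\bar y$. The linear functional $z\mapsto\int A^Tz\,dt$ is nonzero on admissible curves. We can therefore choose an admissible $z$ for which the numbers
$$c^i=-\bar G^i-\int A_i^Tz\,dt$$
satisfy $\bar\lambda^Tc=\int s\,dt$. Solve (5) and (6) with this $s$ and $c$, and with
$$r=-\mathbf 1-\frac{d}{d\tau}\Big|_{\tau=0}E_yh_{\bar\lambda,\,\bar q-\tau\mathbf 1}(\bar x+\tau z,\bar y).$$

For $\varepsilon>0$, take a polynomial $w_\varepsilon$ within $\varepsilon$ of $w$ on $I$, and set
$$\rho=(t-a)^2(b-t)^2,\qquad\chi=\frac{\rho}{\rho+\varepsilon}.$$
For small $\tau>0$ define
$$x_\tau=\bar x+\tau z,\quad y_\tau=\bar y+\tau\chi w_\varepsilon,\quad\lambda_\tau=\bar\lambda+\tau\mu,\quad q^i_\tau=\frac{F^i(x_\tau,y_\tau)}{G^i(x_\tau,y_\tau)}.$$
These curves are admissible, and $\lambda_\tau>0$. By (6),
$$\frac{dq_\tau^i}{d\tau}\Big|_{\tau=0}=\frac1{\bar G^i}\int\left(A_i^Tz+\chi B_i^Tw_\varepsilon\right)dt\ \longrightarrow\ -1\qquad(\varepsilon\to0).\tag{7}$$

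Let $C_\tau=E_yh_{\lambda_\tau,q_\tau}(x_\tau,y_\tau)$. Since $J=Q$, no derivative of $\chi w_\varepsilon$ enters its first-order expansion. The chain rule, (5) and (7) give
$$C_\tau=(1+\tau\sigma)B+\tau d_\varepsilon+o(\tau),\qquad d_\varepsilon=-\mathbf 1-(1-\chi)Qw+\delta_\varepsilon.\tag{8}$$
Here $\delta_\varepsilon\to0$ uniformly as $\varepsilon\to0$, and $o(\tau)$ is uniform in $t$ for fixed $\varepsilon$.

*Step 3. Feasibility.* We choose first $\varepsilon$ and then $\tau$ sufficiently small.

By (A4), $B<0$ on the closure of a neighbourhood $U$ of $\{a,b\}$ in $I$. Hence $C_\tau<0$ on $U$. Outside $U$ we have $d_\varepsilon\to-\mathbf 1$ uniformly and $B\le0$, so (8) gives $C_\tau<0$ there as well. This proves (1).

Constraint (2) is trivial at $a$ and $b$. On $(a,b)$ put $\tilde y=\bar y/\chi=\bar y+\varepsilon\bar y/\rho$. Since $\bar y$ is admissible, Taylor's formula shows that $\bar y/\rho$ is bounded. Therefore $\tilde y\to\bar y$ and $(1-\chi)\tilde y=\varepsilon\bar y/\rho\to0$ uniformly as $\varepsilon\to0$. By (8),
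$$\chi^{-1}y_\tau^TC_\tau=(1+\tau\sigma)\,\tilde y^TB+\tau\left(B^Tw_\varepsilon+\tilde y^Td_\varepsilon\right)+o(\tau).$$
The first term is nonnegative, because $\bar y^TB\ge0$. The bracket in the second term tends uniformly to $s-\mathbf 1^T\bar y=1$. This proves (2).

Thus $(x_\tau,y_\tau,\lambda_\tau,q_\tau)$ is primal feasible, and $q_\tau<\bar q$ by (7). This contradicts (A1). Hence $A\equiv0$, and $(\bar x,\bar y,\bar\lambda,\bar q)$ satisfies (3).

*Step 4. Efficiency.* The point is now dual feasible, so it is efficient by Theorem 1. Let $(u,v,\bar\lambda,p)$ be dual feasible with $p^i>\bar q^i$. Put $\nu^l=\bar\lambda^lG^l(\bar x,v)$, and choose $j$ to maximize $\bar q^j-p^j$. By (4),
$$0<p^i-\bar q^i\le(\bar q^j-p^j)\sum_{l\ne i}\nu^l/\nu^i.$$
Under (A5) the last sum is bounded independently of the dual point, which gives proper efficiency. □

**Theorem 3 (Converse duality).** *Assume* (H), *and let $(\bar u,\bar v,\bar\lambda,\bar p)$ be weakly efficient for* (FD′). *Suppose that* (A2) *and* (A3) *hold at this point with $x$ in place of $y$, and that $E_xh_{\bar\lambda,\bar p}(\bar u,\bar v)>0$ at $a$ and $b$. Then $(\bar u,\bar v,\bar p)$ is efficient for* (FP′) *with $\lambda=\bar\lambda$. It is properly efficient if the ratios $G^i(x,\bar v)/G^j(x,\bar v)$ are bounded over the primal feasible points with $\lambda=\bar\lambda$.*

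**Proof.** Interchange $x$ and $y$, and replace each $f^i$ by $-f^i$. This exchanges the two problems, up to the sign of the objective, and preserves (H). The proof of Theorem 2 never uses the sign of $f^i$. □

## 4. Counterexamples

Take $I=[0,1]$, $n=1$, $m=2$ and $\rho=t^2(1-t)^2$. Put
$$Y_j=e^{y^j},\qquad\theta(\alpha)=\min(\alpha,0)^4,\qquad\ell(x)=\frac{e^x}{1+e^x},$$
$$K(t,x,y)=2+\theta(x-\rho(t))-\ell(x)\left[\theta(Y_1-1)+\theta(Y_2-1)\right].$$
Then $K$ is positive, of class $C^3$ and concave in $Y$. At $y=0$ its first and second $y$-derivatives vanish. Also $K_x\le0$, with equality exactly when $x\ge\rho(t)$ and $y\ge0$. In that case $x$ minimizes $K(t,\cdot,y)$.

In each example, $f^i-K$ is a nonnegative linear combination of $Y_1,Y_2$, and $g^i$ is a positive function of $(t,Y)$ that is convex in $Y$. Hence $E_xh_{\lambda,p}=(\sum_i\lambda^i)K_x$, and
$$\text{the dual constraints (3) hold if and only if } u\ge\rho\text{ and }v\ge0.\tag{9}$$

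Hypothesis (H) holds with $\eta=(x-u)^2$ and $\xi^j=e^{v^j-y^j}-1$. Indeed, $\int\eta K_x(t,u,y)\,dt\ge0$ forces, at each $t$, either $x=u$ or $K_x(t,u,y)=0$. In both cases $K(t,x,y)\ge K(t,u,y)$. Next, for $q\ge0$, concavity in $Y$ gives
$$h_{\lambda,q}(t,x,v)-h_{\lambda,q}(t,x,y)\le\xi^TE_yh_{\lambda,q}(x,y).$$
Finally, (9) gives $\eta+u\ge0$ and $\xi+y\ge v\ge0$ for every feasible pair.

**Example 1 (Theorem 2 of [1] is false).** Let $k=1$ and
$$f=K+2Y_1,\qquad g=2+\rho^4+Y_1^2+Y_2^2.$$
At $\bar x=0$, $\bar y=0$ we have $f=g=4+\rho^4$, so $\bar q=1$. With $\bar\lambda=1$,
$$B=(0,-2)^T,\qquad J=\operatorname{diag}(-2,-4).$$
The point is thus primal feasible and satisfies (A2) and (A3), whether these are read pointwise or on the whole interval.

Every primal feasible point has $y(0)=0$. The first component of (1) at $t=0$ then reads $\lambda(2-2q)\le0$, that is, $q\ge1$. So our point is a global minimizer and, since $k=1$, properly efficient.

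All hypotheses of [1, Theorem 2] hold, yet by (9) the point is not dual feasible. In fact every dual feasible point has
$$g-f=\rho^4+(e^{v^1}-1)^2+e^{2v^2}-1\ge\rho^4,$$
and hence $p<1$.

**Remark 2.** The computation in [1] shows that its multipliers (15)–(24) would force $A\equiv0$. In Example 1, $A=-4\rho^3$, so these multipliers do not exist. Optimality is enforced by the constraint at a single instant, whose multiplier would be a point mass.

**Example 2 ((A2) must hold pointwise).** Keep $k$, $f$ and the point of Example 1. With $\omega=(t-\frac12)^2$, take
$$g=1+\rho^4+2Y_1+Y_2^2+\omega(Y_1^2-1).$$
Again $\bar q=1$. Now $B=(-2\omega,-2)^T$ and $J=\operatorname{diag}(-4\omega,-4)$, so (A3)–(A5) hold. The weaker reading of (A2) also holds: a continuous $\phi$ with $\phi^TJ\phi\equiv0$ vanishes identically.

At $t=\frac12$, constraint (1) gives $K_{y^1}+2Y_1(1-q)\le0$. Since $K_{y^1}\ge0$, this forces $q\ge1$. The point is again optimal but not dual feasible.

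**Example 3 ((A5) cannot be omitted).** Let $k=2$ and
$$f^i=K+Y_i,\qquad g^1=2+Y_2^2,\qquad g^2=2+Y_1^2.$$
Take $\bar x=\rho$, $\bar y=0$ and $\bar\lambda=\bar q=(1,1)$. Then $B_1=(1,-2)^T$, $B_2=(-2,1)^T$ and $J=\operatorname{diag}(-3,-3)$. The point is primal feasible, and (A2)–(A4) hold.

Let $(x,y,\lambda,q)$ be any primal feasible point. By (9), $(\rho,0,\lambda,\bar q)$ is dual feasible, so (4) gives
$$\lambda^1(q^1-1)+\lambda^2(q^2-1)\ge0.$$
Constraint (1) at $t=0$ gives $\lambda^2\le2q^1\lambda^1$. Thus $q^1<1$ implies $1-q^1\le2(q^2-1)$, and the same holds with the indices exchanged. Our point is therefore properly efficient for (FP′).

In the dual, $u=\rho$ and $v=(N\rho,0)$ are feasible for every $N>0$. As $N\to\infty$, we have $p^1=\frac13\int(2+e^{N\rho})\,dt\to\infty$, while $0<p^2<1$. Hence $(p^1-1)/(1-p^2)$ is unbounded, and the point is not properly efficient for (FD′). The same mechanism occurs in linear fractional problems [8, Theorem 1].

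The hypotheses of Theorem 2 are compatible with one another. They all hold for $k=1$, $f=K$ and $g=Y_1^2+Y_2^2$ at $(\rho,0,1,1)$. There $B=(-2,-2)^T$ and $J=\operatorname{diag}(-4,-4)$, and the point is optimal by Theorem 1 because it is feasible for both problems.

## 5. Static multiobjective symmetric dual programs

Removing time and the boundary conditions gives the parametric form of Weir's programs [14], without sign constraints or normalization of $\lambda$. Condition (A2) then says that $h_{yy}$ is definite.

The proof of Theorem 2 applies with integrals replaced by values, $\chi=1$ and $w_\varepsilon=w$. Then $d_\varepsilon=-\mathbf 1$ exactly, and (A4) is not needed. So in the static case (H) and (A1)–(A3) give dual efficiency, and (A5) makes it proper.

## 6. Conclusion

Weak duality holds as stated in [1], but strong duality does not. With (A2) and (A3) read pointwise, for $C^3$ data and $C^2$ curves, strictness of (1) at the endpoints restores dual feasibility and efficiency. Bounded ratios of the denominators then restore proper efficiency. The examples show that (A4) and (A5) cannot be deleted, though we do not claim that they are the weakest possible conditions. Problems with $h_{\dot y\dot y}\ne0$ along the solution are excluded by (A2) and would need a different second-order hypothesis.
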